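# Post-hoc Masking of Linear Heads Is Near-Minimax under Prior Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-hoc methods promise robustness to shifts in the class priors by rescaling the predictions of one trained model. We ask how much they lose against the best possible learner, for linear heads on fixed $d$-dimensional features and in the worst case over data distributions. On separable data with $n_i\ge d$ examples of class $i$, the minimax accuracy under a test prior $g$ is the largest $g$-mass of a *window* $\{i: d\tau\le g_i\le n_i\tau\}$, $\tau>0$. For a convex set of priors it is the infimum of this quantity over the set. Both statements hold up to a polylogarithmic factor on $d$ and an additive error $\epsilon+O(1/d)$. They extend to noisy data and smaller classes with an extra error of at most twice the largest prior weight. The value is attained by randomly masking the classes of a single trained head, with no calibration assumption.

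For KL balls around the uniform prior we obtain exact limits as the number of classes $m$ grows. Suppose the data are separable, each class has $n$ examples, and $n/d=m^{\gamma}$ with $1/\gamma$ not an integer. A convex, non-increasing curve of robust accuracies is then attainable if and only if its values at the radii $j\log(n/d)$, $0\le j\le\lfloor1/\gamma\rfloor$, sum to at most one.

## 1 Introduction

A classifier is often deployed under class priors that differ from those it was trained on. Wei et al. (2023) proposed to measure its robustness by the $\delta$-worst accuracy, the smallest accuracy over all priors within divergence $\delta$ of a target. Their method, DROPS, optimizes this metric by rescaling the outputs of a trained model, so that one model can be reused for every $\delta$. Its guarantee is for proper surrogate losses, and it contains the distance between the model's scores and the true class probabilities.

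This leaves the central question open. The distance need not be small for a model trained on few examples per class. A learner designed for the robust objective from the start might then do much better than any post-hoc correction. We would like to know what robust accuracy the data can support, and whether a post-hoc method reaches it.

We answer both questions for linear heads on fixed features, the setting of last-layer retraining (Kirichenko et al., 2022). The answer is a single formula, valid for all class sizes and all convex sets of test priors, with the slack stated in Theorem 1. A sample can serve one window of prior weights at a time, and the minimax accuracy is the mass of the best window under the least favorable prior. The matching learner trains one head without reference to the priors. It then uses a validation set to choose a distribution over *masks*, which are scalings with factors in $\{0,1\}$. The converse applies to all learners, whether or not they are linear.

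The formula shows that different radii compete with each other. For separable data with polynomially more classes than examples per feature, we determine which curves of $\delta$-worst accuracy can be guaranteed in the limit (Theorem 4). They obey one linear constraint, and one nested sequence of masks attains all of them. In this regime, every method that returns a separating head has vanishing worst-class accuracy on some problems, however it weights the classes. Masking the same head recovers the optimal value.

## 2 Background

**Class-Level Prior Shifts.** There are $m\ge2$ classes, with class-conditional distributions $P=(P_1,\dots,P_m)$ on $\mathbb R^d$, where $d\ge5$. The features are fixed before the sample is drawn. A learner receives $n_i\ge1$ independent examples from each $P_i$, and we write $N=\sum_in_i$. It returns a randomized classifier $h:\mathbb R^d\to\Delta_m$, whose accuracy on class $i$ is $\mathrm{Acc}_i(h)=\mathbb E_{x\sim P_i}[h_i(x)]$. Under a test prior $g\in\Delta_m$ its accuracy is $\langle g,\mathrm{Acc}(h)\rangle$.

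**Linear Heads and Masks.** A head is a tuple $W=(w_1,\dots,w_m)$ of vectors in $\mathbb R^d$. For a mask $I\subseteq[m]$, the classifier $h_{W,I}$ predicts $\arg\max_{i\in I}\langle w_i,x\rangle$. Ties and the empty mask are resolved by any fixed rule. For $i\in I$, let

$$a_i(W,I)=P_i\big(\langle w_i,x\rangle>\langle w_j,x\rangle\text{ for all }j\in I\setminus\{i\}\big),$$

and let $\hat a_i(W,I)$ be the same probability on the training sample. We omit $I$ when $I=[m]$. Note that $\mathrm{Acc}_i(h_{W,I})\ge a_i(W,I)$ and $\hat a_i(W,I)\ge\hat a_i(W)$.

**Evaluation Metrics.** For a non-empty closed convex set $\mathbb G\subseteq\Delta_m$, the robust accuracy is

$$\mathrm{Acc}_{\mathbb G}(h)=\min_{g\in\mathbb G}\langle g,\mathrm{Acc}(h)\rangle .$$

Let $u$ be the uniform prior. The ball $\mathbb G=\{g:\mathrm{KL}(g\|u)\le\delta\}$ gives the $\delta$-worst accuracy. This is the mean accuracy at $\delta=0$ and the worst-class accuracy for $\delta\ge\log m$. Throughout, $C$ denotes a sufficiently large universal constant.

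## 3 Minimax Robustness Objective under Prior Shifts

For $\alpha\in[0,1]^m$, let $\mathcal P(\alpha)$ be the set of problems on which some head has $a_i(W)\ge\alpha_i$ for every $i$. The case $\alpha=\mathbf 1$ is that of linearly separable data. We study the best guarantee that any learner can offer:

$$\textbf{Minimax accuracy:}\qquad M(\mathbb G,\alpha)=\sup_{\text{learners}}\ \inf_{P\in\mathcal P(\alpha)}\ \mathbb E\,\mathrm{Acc}_{\mathbb G}(h).$$

For $\kappa>0$, define the windows of a prior and its window value by

$$I_\kappa(g,\tau)=\{i:\kappa\tau\le g_i\le n_i\tau\},\qquad V_\kappa(g,\alpha)=\max_{\tau>0}\sum_{i\in I_\kappa(g,\tau)}g_i\alpha_i. \tag{1}$$

The value is non-increasing in $\kappa$. Class $i$ belongs to the window exactly when $\tau\in[g_i/n_i,\,g_i/\kappa]$, so $V_\kappa$ is computed by sorting these endpoints.

With $\kappa\approx d$, the two endpoints are the weight of the class per example and its weight per parameter. Suppose $g_i/n_i$ is much larger than $g_j/d$. Then each parameter of class $j$ can conceal a piece of class $i$ that the sample is unlikely to hit. A window is a set of classes in which none can conceal another.

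## 4 Near-Minimax Post-hoc Classifiers under Class Prior Shifts

### 4.1 Minimax Accuracy

A learner can always predict one fixed class, even if that class is noisy or has few examples. To account for this, let

$$\zeta(g)=\max\{g_i: n_i<d\text{ or }\alpha_i<1\},\qquad\max\emptyset=0 .$$

This term is zero for separable data with all $n_i\ge d$.

**Theorem 1 (Minimax accuracy).** *Let $\epsilon\in(0,1/2)$ and $\Lambda=(C\log(N/\epsilon)/\epsilon)^2$. For all class sizes $n_i$, all $\alpha\in[0,1]^m$ and every non-empty closed convex $\mathbb G$,*

$$\inf_{g\in\mathbb G}V_{d\Lambda}(g,\alpha)-\epsilon\ \le\ M(\mathbb G,\alpha)\ \le\ \inf_{g\in\mathbb G}\big[V_{d/\Lambda}(g,\alpha)+2\zeta(g)\big]+\epsilon+\frac{16}{d}.$$

*The lower bound is attained by a mixture of masks of one head, and this head does not depend on $\mathbb G$. If $\alpha=\mathbf 1$, any head that separates the training part of the sample can be used.*

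The proof is in Appendix A.3. Up to the stated slack, a convex set of priors is no harder than its hardest member would be if it were announced before training. Two special cases illustrate the formula.

- For the uniform prior, $V_\kappa(u,\alpha)=\frac1m\sum_{i:n_i\ge\kappa}\alpha_i$. Only the number of examples per parameter matters.
- Take separable data with $n$ examples per class and a Zipf test prior $g_i\propto1/i$. A window contains the ranks within a factor $n/\kappa$ of one another. Let $m,d\to\infty$ with $n/d=m^{\gamma+o(1)}$, $0<\gamma<1$ and $N=m^{O(1)}$. Then the minimax accuracy tends to $\gamma$, although the test prior is known and every class has far more examples than parameters.

The same argument covers several robustness requirements at once, with any targets, radii and divergences. Such a list is a function $c:\Delta_m\to[0,1]$ giving the accuracy required under each prior. Let $\bar c$ be its least upper semicontinuous concave majorant.

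**Corollary 2 (Simultaneous requirements).** *Let $\epsilon$ and $\Lambda$ be as in Theorem 1.*

1. *If $\bar c\le V_{d\Lambda}(\cdot,\alpha)$, then post-hoc masking achieves $\mathbb E\langle g,\mathrm{Acc}(h)\rangle\ge c(g)-\epsilon$ for all $g$ and all $P\in\mathcal P(\alpha)$.*
2. *If some learner achieves $\mathbb E\langle g,\mathrm{Acc}(h)\rangle\ge c(g)$ for all $g$ and all $P\in\mathcal P(\alpha)$, then $\bar c\le V_{d/\Lambda}(\cdot,\alpha)+2\zeta+\epsilon+16/d$.*

### 4.2 Post-Hoc Masking

The procedure takes a trained head $W$, its training accuracies $\hat a(W)$, and $T$ validation examples from each class with $n_i\ge\kappa$. Here $n_i$ counts training examples only. It also takes an upper semicontinuous concave function $c:\mathbb G\to[0,1]$, which is zero for the ordinary robust objective. With $\eta=\sqrt{2\log m/T}$, it repeats three steps for $t=1,\dots,T$.

**Step 1: choosing the prior.** Set

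$$g^t=\arg\min_{g\in\mathbb G}\Big\{\sum_{s<t}\langle g,z^s\rangle-t\,c(g)+\tfrac1\eta\mathrm{KL}(g\|u)\Big\}.$$

**Step 2: choosing the mask.** Let $I_t$ be a window attaining $V_\kappa(g^t,\hat a(W))$.

**Step 3: validating the mask.** Set $z^t_i=1$ if $i\in I_t$ and $h_{W,I_t}$ is correct on the $t$-th validation example of class $i$. Otherwise set $z_i^t=0$.

The output $\bar h$ predicts with $h_{W,I_t}$ for a uniformly random $t$. As in DROPS, an adversarial prior is updated against rescalings of one model. The difference is in Step 2, which uses a mask where DROPS uses the Bayes factors $g_i/\pi_i$ for training priors $\pi$.

### 4.3 Guarantee for the Post-hoc Classifier

**Theorem 3.** *Let $\epsilon,\beta\in(0,1/2)$, $\kappa\ge Cd\log(N/\beta)/\epsilon^2$ and $T\ge C\log(m/\beta)/\epsilon^2$. Let $P$ be arbitrary. Let $W$ depend in any way on the training sample, but not on the validation examples. With probability at least $1-\beta$,*

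$$\min_{g\in\mathbb G}\big[\langle g,\mathrm{Acc}(\bar h)\rangle-c(g)\big]\ \ge\ \inf_{g\in\mathbb G}\big[V_\kappa(g,\hat a(W))-c(g)\big]-\epsilon .$$

The proof is in Appendix A.1. The right-hand side depends only on training accuracies and class sizes, and it has no calibration term. Masking helps because a head restricted to $I$ has only $d|I|$ parameters, while its training accuracy on the classes of $I$ does not decrease.

### 4.4 The Full Spectrum of Radii

We now consider KL balls and separable data, and let $m\to\infty$. Put $n=\min_in_i$ and $\nu=n/d$.

**Assumption (many classes).** We have $N=m^{O(1)}$ and $\nu=m^{\gamma+o(1)}$, where $\gamma>0$ and $1/\gamma$ is not an integer. At least $m^{1-o(1)}$ classes satisfy $n_i\le n\,m^{o(1)}$.

The last condition holds for balanced samples, and for exponential and Zipf long tails. The dimension $d\ge5$ may be constant. Let $J=\lfloor1/\gamma\rfloor$.

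We say that a sequence of learners *attains* a curve $f$ if the following holds for every $t\ge0$. Its expected $\delta$-worst accuracy at $\delta=t\log\nu$ is at least $f(t)-o(1)$, uniformly over separable problems. The $\delta$-worst accuracy of any classifier is convex and non-increasing in $\delta$, so we consider curves of that shape.

**Theorem 4 (Attainable robustness curves).** *Under the assumption, a continuous, convex, non-increasing $f:[0,\infty)\to[0,1]$ is attainable if and only if*

$$f(0)+f(1)+\dots+f(J)\le1. \tag{2}$$

*Every such curve is attained by mixing $J+1$ nested masks of any head that separates half of each class's sample. The masks do not depend on $f$, and the $j$-th mask is used with probability at least $f(j)$.*

Let $A$ be the piecewise linear function through the points $\big(\frac k2,\frac1{k+1}\big)$, $k=0,\dots,J$, continued as a constant beyond $J/2$.

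**Corollary 5.** *Under the assumption, and for separable data:*

1. *The minimax $\delta$-worst accuracy at $\delta=t\log\nu$ tends to $A(t)$. The minimax worst-class accuracy tends to $1/(J+1)$.*
2. *Suppose $J\ge1$ and a learner always predicts with an unmasked head that separates its whole sample. Then its guaranteed $\delta$-worst accuracy at $\delta=t\log\nu$ tends to $(1-t)_+$.*

Both results are proved in Appendix A.4. For $J=4$ the limits are as follows.

| $\delta/\log\nu$ | $0$ | $1/2$ | $1$ | $3/2$ | $\ge2$ |
|---|---|---|---|---|---|
| Any separating head | $1$ | $1/2$ | $0$ | $0$ | $0$ |
| Post-hoc masking, equal to the minimax value | $1$ | $1/2$ | $1/3$ | $1/4$ | $1/5$ |

Part 2 covers ERM, class reweighting and group DRO whenever they are run to zero training error. For $J\ge1$, these methods are optimal up to radius $\frac12\log\nu$ and suboptimal beyond it. Inequality (2) also shows that no learner is optimal for all radii at once, so a control such as $\delta$ is needed. One trained head nevertheless suffices for every setting of that control.

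### 4.5 Post-hoc Classifiers under Group Prior Shifts

Suppose each example has an attribute that is observed during both training and testing, and each attribute value has its own head. Theorem 1 then holds for convex sets of priors over (attribute, class) pairs, with one window chosen for each attribute. Appendix B gives the statement and proof.

## 5 Related Work

**Post-hoc Adjustment.** Menon et al. (2021) adjust logits for balanced accuracy. Wang et al. (2022) treat the worst class, Wei et al. (2023) treat divergence balls, and Narasimhan et al. (2022) treat general functions of the confusion matrix. Their optimality guarantees for plug-in scalings depend on the quality of a class-probability estimate. Theorem 1 compares with the best learner on the same sample and makes no such assumption, but it is specific to linear heads. Step 1 is regularized dual averaging (Xiao, 2010), used as in stochastic saddle-point methods (Nemirovski et al., 2009).

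**Statistical Limits under Prior Shifts.** Xu et al. (2020) and Saito et al. (2023) give uniform-convergence upper bounds for robust class-weighted and worst-class risks. Maity et al. (2020) and Chatterji et al. (2022) derive minimax rates for binary nonparametric classification under label shift. The latter show that undersampling, another simple intervention, is rate-optimal. The effect studied here comes from the number of classes and persists when every class is well sampled. Byrd and Lipton (2019) and Sagawa et al. (2020) observed that reweighting has little effect on models that fit their training data. Corollary 5 gives a minimax version of this observation for linear heads.

**Multi-Distribution Learning.** Adaptive sampling can be much cheaper than a fixed design for learning a predictor that is accurate on several distributions (Blum et al., 2017; Peng, 2024; Zhang et al., 2024). Haghtalab et al. (2025) quantify this gap in terms of rounds of sampling, using geometrically spaced levels of difficulty. Our design is fixed, and we determine the accuracy it supports when near-perfect accuracy is out of reach.

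Three ideas in our proofs come from elsewhere. The nested masks adapt the procedure of Blum et al. (2017), which repeatedly sets aside the distributions already served. Hiding one exceptional point among many candidates is the mechanism behind the star number (Hanneke and Yang, 2015). The packing in Appendix A.3 is a form of buddy allocation (Knowlton, 1965).

## 6 Conclusions

For linear heads on fixed features, the minimax accuracy under prior shifts is given by the window value, up to the slack in Theorem 1. Masking one trained head attains it. For separable data with many classes, a single inequality describes all attainable KL robustness curves.

These are worst-case results, and benign distributions can allow higher accuracy. The optimal classifiers we construct are randomized. The post-hoc step is efficient whenever convex minimization over $\mathbb G$ is, but we make no efficiency claim for fitting the head on non-separable data. Features learned from the same sample are not covered.

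## A Proofs

### A.1 Proof of Theorem 3

We first bound the deviations of all masked heads, using standard tools (Shalev-Shwartz and Ben-David, 2014).

**Lemma 6.** *There is a universal $C_0$ such that, with probability at least $1-\beta$, every head $W$ and every mask $I$ satisfy*

$$\sum_{i\in I}n_i\big(\hat a_i(W,I)-a_i(W,I)\big)^2\le C_0\,d\,|I|\log(N/\beta).$$

*Proof.* Fix $I$ of size $k\ge1$ and a unit vector $y\in\mathbb R^I$. Let

$$Z_y=\sup_W\sum_{i\in I}y_i\sqrt{n_i}\,\big(\hat a_i(W,I)-a_i(W,I)\big).$$

Each example of class $i$ contributes an indicator with coefficient $y_i/\sqrt{n_i}$. The squares of these coefficients sum to one over the sample.

On a fixed sample, the indicators are determined by the signs of at most $Nk$ linear forms in $dk$ variables. By Sauer's lemma they take at most $(Nk+1)^{dk}\le N^{3dk}$ joint values. Symmetrization and Massart's lemma give $\mathbb EZ_y\le2\sqrt{6dk\log N}$. McDiarmid's inequality gives $\mathbb P(Z_y>\mathbb EZ_y+r)\le e^{-2r^2}$.

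Choose $2r^2=k\log(10m)+\log(1/\beta)$. Take a union bound over a $1/2$-net of the sphere of size at most $5^k$, over the at most $m^k$ masks of size $k$, and over $k$. The total failure probability is at most $\beta\sum_{k\ge1}2^{-k}=\beta$. The norm of a vector is at most twice its largest inner product with the net, which proves the claim. ∎

**Lemma 7.** *On the event of Lemma 6, every head $W$, prior $g$ and window $I=I_\kappa(g,\tau)$ satisfy*

$$\sum_{i\in I}g_i\,\mathrm{Acc}_i(h_{W,I})\ge\sum_{i\in I}g_i\,\hat a_i(W)-\sqrt{C_0d\log(N/\beta)/\kappa}.$$

*Proof.* The upper edge of the window gives $\sum_{i\in I}g_i^2/n_i\le\tau$. The lower edge gives $|I|\le1/(\kappa\tau)$. By Cauchy–Schwarz and Lemma 6,

$$\sum_{i\in I}g_i\big(\hat a_i(W,I)-a_i(W,I)\big)\le\sqrt{\tau\cdot\frac{C_0d\log(N/\beta)}{\kappa\tau}}.$$

Now use $\mathrm{Acc}_i(h_{W,I})\ge a_i(W,I)$ and $\hat a_i(W,I)\ge\hat a_i(W)$. ∎

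*Proof of Theorem 3.* Let $F_t$ be the objective in Step 1, and define

$$\Psi_t=\min_{g\in\mathbb G}\{F_t(g)+\langle g,z^t\rangle\},\qquad\Psi_0=\min_{g\in\mathbb G}\mathrm{KL}(g\|u)/\eta\ge0 .$$

By Pinsker's inequality, $F_t$ is $1/\eta$-strongly convex in the $\ell_1$ norm. Since $\|z^t\|_\infty\le1$,

$$\Psi_t\ge F_t(g^t)+\langle g^t,z^t\rangle-\frac\eta2\ge\Psi_{t-1}-c(g^t)+\langle g^t,z^t\rangle-\frac\eta2 .$$

Sum over $t$ and use $\mathrm{KL}(g\|u)\le\log m$. For every $g\in\mathbb G$ we obtain

$$\frac1T\sum_t\langle g,z^t\rangle-c(g)\ge\frac1T\sum_t\big(\langle g^t,z^t\rangle-c(g^t)\big)-\sqrt{\frac{2\log m}T}. \tag{3}$$

Given the training sample and the earlier rounds, $z_i^t$ has mean $\mu_i^t=\mathbf 1[i\in I_t]\,\mathrm{Acc}_i(h_{W,I_t})$. Apply the Azuma–Hoeffding inequality to the $m$ sequences $z_i^t-\mu_i^t$ and to $\langle g^t,z^t-\mu^t\rangle$. With probability at least $1-\beta/2$, we may replace $z^t$ by $\mu^t$ on both sides of (3), with a total error of at most $\epsilon/2$ including the regret term.

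Finally, $\mathrm{Acc}(\bar h)\ge\frac1T\sum_t\mu^t$ coordinatewise. Lemma 7, with confidence parameter $\beta/2$, gives $\langle g^t,\mu^t\rangle\ge V_\kappa(g^t,\hat a(W))-\epsilon/2$ for every $t$. The theorem follows. ∎

### A.2 A Family of Hard Problems

Consider a finite rooted forest in which each internal node is *owned* by a class. Let $|v|$ be the number of leaves under a node $v$, with $|v|=1$ for a leaf. Let $S_i$ be the set of leaves under the nodes owned by class $i$. Put $q=\lfloor(d-1)/4\rfloor$.

**Lemma 8.** *Let $\theta\in(0,1/2]$, and suppose that:*

1. *each class owns at most $q$ nodes;*
2. *every root-to-leaf path has at most $L$ internal nodes, and the indices of their owners strictly increase along it;*
3. *every child $v'$ of a node $v$ owned by class $i$ satisfies $|v'|\le\theta\min\{|v|,\,|S_i|/n_i\}$.*

*Let $U$ be a set of classes that own no nodes and have $n_i\le\theta q$. Then there is a random separable problem on which every learner satisfies*

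$$\sum_i|S_i|\,\mathbb E\,\mathrm{Acc}_i\le\#\{\text{leaves}\}+(2L+1)\theta\sum_i|S_i|, \tag{4}$$

$$\sum_{i\in U}g_i\,\mathbb E\,\mathrm{Acc}_i\le\max_{i\in U}g_i+2\theta\qquad\text{for every }g\in\Delta_m. \tag{5}$$

*The expectations are over the problem, the sample and the learner.*

*Proof.* **The distributions.** Each internal node $v$ independently *marks* one child $v'$, chosen with probability $|v'|/|v|$. An example of a class $i$ that owns nodes is generated in three steps.

1. Draw a uniform *seed* in $S_i$. It lies under a unique node $v$ owned by $i$, and under a child $v'$ of $v$.
2. If $v'$ is marked, redraw the seed uniformly under $v$ until its child $v'$ is unmarked.
3. Follow the marks from $v'$ down to a leaf, and output that leaf.

For the classes in $U$, take a set $\mathcal Z$ of at least $mq/\theta$ new points. Assign these classes disjoint, uniformly random $q$-subsets of $\mathcal Z$, and let each class be uniform on its subset. Every remaining class is a point mass at a new point of its own.

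**Separability.** Number all points $k=1,2,\dots$, with the leaves first and in depth-first order. Embed point $k$ as $(1,k,\dots,k^{4q},0,\dots,0)\in\mathbb R^d$. This embedding does not depend on the marks or the random subsets.

If class $i$ owns nodes, let $R_i$ be $S_i$ with the leaves under the marked children of its nodes removed. Otherwise let $R_i$ be the support of the class. Each $R_i$ consists of at most $2q$ runs of consecutive integers. Placing roots at the half-integers bordering the maximal runs gives a polynomial $p_i$ of degree at most $4q$ that is positive on $R_i$ and negative at all other points.

An example of class $i$ lies in $R_i$. It lies in no $R_j$ with $j>i$. Indeed, for a leaf generated from $v$, all its internal ancestors below $v$ have marks pointing toward it, and all those above $v$ have owners smaller than $i$. The other regions are disjoint by construction. Hence the linear scores $K^ip_i(k)$ separate the classes for sufficiently large $K$.

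**Proof of (4).** Let $\bar h_i(x)$ be the expected probability that the learner's classifier predicts $i$ at the leaf $x$. Then $\sum_i\bar h_i(x)\le1$. Fix a class $i$ that owns nodes. By condition 3, omitting the redrawing step for its test example changes the law by at most $\theta$ in total variation. We omit that step.

Following the marks from a node $v'$ reaches each leaf under it with probability $1/|v'|$. The test example $X$ is therefore uniform on $S_i$. Given $X$, the marks at its internal ancestors strictly below the node owned by $i$ point toward $X$. All other marks keep their original independent laws.

We can thus generate the pair (marks, $X$) in another way. Draw the marks and a uniform $X\in S_i$ independently. Then reset the marks at those ancestors so that they point toward $X$.

Generate two training samples from the same seeds, one with the original marks and one with the reset marks. Only marks at ancestors of $X$ have changed. So a training example can differ between the two samples only if its first seed falls under one of two children of an ancestor $v$ of $X$ owned by its class. These are the child containing $X$ and the originally marked child.

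If class $j$ owns $v$, condition 3 shows that one of its $n_j$ first seeds falls under these children with probability at most $2\theta$. There are at most $L$ ancestors, so the samples agree with probability at least $1-2L\theta$. The sample with the original marks is independent of $X$. Therefore

$$\mathbb E\,\mathrm{Acc}_i\le\frac1{|S_i|}\sum_{x\in S_i}\bar h_i(x)+(2L+1)\theta .$$

Multiplying by $|S_i|$ and summing over $i$ proves (4).

**Proof of (5).** Condition on the sample and fix $i\in U$. A test example of class $i$ has already been observed with probability at most $n_i/q\le\theta$. Otherwise, by symmetry, it is uniform on the unobserved points of $\mathcal Z$. At most $mq\le\theta|\mathcal Z|$ points of $\mathcal Z$ were observed, so this law is within $\theta$ of the uniform law on $\mathcal Z$. Thus the conditional accuracy is at most $2\theta$ plus the average of $h_i$ over $\mathcal Z$. These averages sum to at most one over $i$, which proves (5). ∎

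### A.3 Proofs of Theorem 1 and Corollary 2

We prove the bounds with a constant multiple of $\epsilon$ in place of $\epsilon$. Rescaling $\epsilon$ only changes $C$.

*The lower bound.* Let $\kappa=d\Lambda/2$ and $\beta=\epsilon$. Each class with $n_i\ge2\kappa$ keeps $n_i'=\lceil n_i/2\rceil$ examples for training and supplies the $T$ validation examples from the rest. Every other class keeps $n_i'=1$ example, and so belongs to no window.

Write $I'$ and $V'$ for (1) computed with the sizes $n_i'$. Then $I_{2\kappa}(g,\tau)\subseteq I'_\kappa(g,2\tau)$, and hence $V'_\kappa\ge V_{d\Lambda}$.

Choose $W$ to maximize $\min_{i:n_i'\ge\kappa}(\hat a_i(W)-\alpha_i)$. For $\alpha=\mathbf 1$, any separating head is a maximizer. Apply Hoeffding's inequality to a fixed head witnessing $P\in\mathcal P(\alpha)$. It shows that the maximum is at least $-\epsilon$ with probability at least $1-\epsilon$. On this event,

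$$V'_\kappa(g,\hat a(W))\ge V_{d\Lambda}(g,\alpha)-\epsilon\qquad\text{for all }g .$$

Theorem 3 with $c=0$ now gives the lower bound. Applied with $\mathbb G=\Delta_m$ and the function $\bar c$, it gives part 1 of Corollary 2.

*The upper bound.* Fix $g$, and number the classes so that $g_1\ge g_2\ge\cdots$. Put

$$L=\lceil\log_2(m/\epsilon)\rceil+1,\qquad\theta=\frac{\epsilon}{2L+4},\qquad\kappa=\frac{\theta^2q}4,\qquad V=V_\kappa(g,\alpha).$$

Since $q\ge d/8$, we have $\kappa\ge d/\Lambda$, and so $V\le V_{d/\Lambda}(g,\alpha)$. Let $U=\{i:n_i\le\theta q\}$.

**Rounding.** Consider a class $i\notin U$ with $g_i\ge\epsilon/m$ and $\alpha_i\ge\theta$. Let $\ell_i$ be the power of two in $[g_i/q,\,2g_i/q)$, and let $k_i=\lfloor g_i\alpha_i/\ell_i\rfloor\le q$. Call the class *active* if $k_i\ge1$. An active class satisfies

$$\theta g_i/2\le k_i\ell_i\le g_i\alpha_i .$$

Accounting for the discarded classes and the rounding,

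$$\sum_{i\notin U}g_i\alpha_i-\sum_{i\text{ active}}k_i\ell_i\le\epsilon+\theta+\frac2q. \tag{6}$$

**Packing.** We give each active class $j$ a set $S_j\subset[0,\infty)$ made of $k_j$ half-open dyadic intervals of length $\ell_j$, which we call cells. Say that an active class $i<j$ *conflicts* with $j$ if $\kappa g_i\le n_ig_j$. Process the classes in increasing order of index. Give class $j$ the leftmost $k_j$ cells that avoid the sets of all classes conflicting with it.

We claim that $S_j\subseteq[0,V)$. Earlier cells are at least as long as $\ell_j$, so each candidate cell is either contained in an earlier cell or disjoint from it. The whole segment from $0$ to the right end of $S_j$ is therefore covered by $S_j$ and the sets of the conflicting classes. All these classes lie in the window $I_\kappa(g,g_j/\kappa)$, including $j$ itself because $n_j>\theta q\ge\kappa$. Their total length is at most $V$, which proves the claim.

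**The forest.** Suppose $i<j$ and $S_i$ meets $S_j$. Then $i$ does not conflict with $j$, so $g_j<\kappa g_i/n_i$. Using $n_i>\theta q$ and $k_i\ell_i\ge\theta g_i/2$, we get

$$g_j<\frac{g_i}2,\qquad\ell_j<\frac{\theta^2g_i}{2n_i}\le\theta\min\Big\{\ell_i,\ \frac{k_i\ell_i}{n_i}\Big\}. \tag{7}$$

Order the cells by inclusion. As leaves, add the dyadic intervals of one common, sufficiently small length that partition $\bigcup_iS_i$. Counting leaves is then the same as measuring length.

By (7), condition 3 of Lemma 8 holds. The weights of the owners at least halve along a path and stay in $[\epsilon/m,1]$, so condition 2 holds. Condition 1 holds because $k_i\le q$.

Let $Q$ be the random separable problem from the lemma. Combining (4), (5) and (6), every learner satisfies

$$\sum_ig_i\alpha_i\,\mathbb E\,\mathrm{Acc}^Q_i\le V+\zeta(g)+(2L+4)\theta+\epsilon+\frac2q. \tag{8}$$

Here we used that every class in $U$ has $n_i<d$.

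**Adding noise.** Let $P_i$ equal $Q_i$ with probability $\alpha_i$ and the point mass at the origin otherwise. Then $P\in\mathcal P(\alpha)$. A learner for $P$ yields a learner for $Q$, by independently replacing each example of class $i$ with the origin with probability $1-\alpha_i$. Its output satisfies

$$\mathrm{Acc}_i^P(h)=\alpha_i\mathrm{Acc}_i^Q(h)+(1-\alpha_i)h_i(0),\qquad\sum_ig_i(1-\alpha_i)h_i(0)\le\zeta(g).$$

Together with (8), this shows that for every $g$ and every learner,

$$\inf_{P\in\mathcal P(\alpha)}\mathbb E\langle g,\mathrm{Acc}(h)\rangle\le V_{d/\Lambda}(g,\alpha)+2\zeta(g)+2\epsilon+\frac{16}d. \tag{9}$$

Taking the infimum over $g\in\mathbb G$ proves the upper bound.

The left-hand side of (9) is an infimum of linear functions of $g$, so it is concave and upper semicontinuous. If it dominates $c$, it dominates $\bar c$. This proves part 2 of Corollary 2. ∎

### A.4 Proofs of Theorem 4 and Corollary 5

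*Sufficiency of (2).* Let $\epsilon=1/\log m$. Fit a separating head $W$ on half of each class's sample, and split the other half into $J+1$ batches numbered $0,\dots,J$. Put $I_0=[m]$. Let $I_{j+1}$ consist of the classes in $I_j$ on which $h_{W,I_j}$ has accuracy below $1-2\epsilon$ in batch $j$.

Each batch has at least $m^{\gamma+o(1)}$ examples per class. By Hoeffding's inequality, all these estimates are accurate to within $\epsilon$ with probability $1-o(1)$. We also assume the event of Lemma 6 with $\beta=1/m$.

A class $i\in I_{j+1}$ then has $a_i(W,I_j)<1-\epsilon$, while $\hat a_i(W,I_j)=1$. Lemma 6 gives

$$|I_{j+1}|\le|I_j|/\rho,\qquad\rho=\frac{\nu\epsilon^2}{C\log(Nm)}=\nu^{1-o(1)} .$$

Since $(J+1)\gamma>1$, the mask $I_{J+1}$ is empty for large $m$. Let $j(i)$ be the last index $j$ with $i\in I_j$.

Predict with $h_{W,I_j}$ with probability $f(j)$, and put any remaining probability on $I_0$. Class $i$ then has accuracy at least $(1-3\epsilon)f(j(i))$. If $\mathrm{KL}(g\|u)\le t\log\nu$, the variational formula for the KL divergence gives

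$$\log\rho\sum_ig_i\,j(i)\le\mathrm{KL}(g\|u)+\log\Big(\frac1m\sum_i\rho^{j(i)}\Big)\le t\log\nu+\log(J+1). \tag{10}$$

Thus $\sum_ig_i\,j(i)\le t+o(1)$. Because $f$ is convex, non-increasing and continuous, Jensen's inequality gives

$$\langle g,\mathrm{Acc}(h)\rangle\ge(1-3\epsilon)f(t+o(1))=f(t)-o(1).$$

*Necessity of (2).* Choose $m'=m^{1-o(1)}$ classes with $n_i\le n'=n\,m^{o(1)}$. Set

$$\theta=\frac1{\log m},\qquad B=\Big\lceil\frac{n'}{q\theta}\Big\rceil=m^{\gamma+o(1)},\qquad R=\Big\lfloor\frac{m'}{2B^J}\Big\rfloor .$$

Since $J\gamma<1$, we have $R\ge1$ for large $m$.

Take $qR$ complete $B$-ary trees with $J+1$ levels of internal nodes, numbered $0,\dots,J$ from the bottom. Divide the nodes of level $j$ among $m_j=RB^{J-j}$ of the chosen classes, giving $q$ nodes to each and using different classes at different levels. This needs at most $2RB^J\le m'$ classes. Number the classes so that higher levels come first. The conditions of Lemma 8 hold with $L=J+1$, because $1/B\le\theta$ and $1/(qB)\le\theta/n'$.

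Let $u^j$ be the uniform prior on the classes of level $j$. Their sets $S_i$ have equal size and partition the leaves. So (4) gives, for every learner,

$$\sum_{j=0}^J\mathbb E\langle u^j,\mathrm{Acc}(h)\rangle\le1+o(1).$$

Moreover, $\mathrm{KL}(u^j\|u)=\log(m/m_j)=(j+o(1))\log\nu$.

Let $\phi_m(t)$ be the learner's expected $\delta$-worst accuracy at $\delta=t\log\nu$ on this random problem. For every fixed $s>0$, we conclude that

$$\sum_{j=0}^J\phi_m(j+s)\le1+o(1). \tag{11}$$

If the learner attains $f$, then $\sum_jf(j+s)\le1$. Letting $s\to0$ proves (2). ∎

*Proof of Corollary 5, part 1.* For $1\le k\le J$, the curve

$$f_k(t)=\frac{2(k-t)_+}{k(k+1)}$$

satisfies (2) and equals $A$ on $[\frac{k-1}2,\frac k2]$. The constant curve $1/(J+1)$ also satisfies (2), and its mixture gives every class accuracy at least $(1-3\epsilon)/(J+1)$. This proves the lower bounds.

For the upper bounds, note that $\phi_m$ is convex and non-increasing. Jensen's inequality and (11) give

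$$\phi_m\Big(\frac k2+s\Big)\le\frac1{k+1}\sum_{j=0}^k\phi_m(j+s)\le\frac1{k+1}+o(1),\qquad0\le k\le J .$$

Convexity and monotonicity then give $\phi_m(t+s)\le A(t)+o(1)$ for all $t\ge0$. Letting $s\to0$ proves the bound for $t>0$, and the bound at $t=0$ is trivial. The worst-class accuracy is at most the $\delta$-worst accuracy for every $\delta$, so its minimax value is at most $1/(J+1)+o(1)$.

*Part 2.* Apply Lemma 6 with $I=[m]$. With probability $1-o(1)$, every separating head has accuracy below $1-\epsilon$ on at most $m/\rho$ classes. Apply the argument of (10) to the indicator of this set. Every prior in the ball of radius $t\log\nu$ gives the set mass at most $t+o(1)$. The head's $\delta$-worst accuracy is therefore at least $1-t-o(1)$.

In particular, $\phi_m(s)\ge1-s-o(1)$. Since $J\ge1$, inequality (11) gives $\phi_m(1+s)\le s+o(1)$. We also have $\phi_m(0)\le1$, so convexity and monotonicity yield

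$$\phi_m(t)\le\Big(1-\frac t{1+s}\Big)_++s+o(1).$$

Letting $s\to0$ completes the proof. ∎

## B Extension to Group-prior Shifts

Let the groups be the pairs $(a,i)$ of an attribute and a class, with sample sizes $n_{a,i}\ge1$ summing to $N$. The classifier observes $a$. Let $\mathcal P(\alpha)$ contain the problems in which each attribute $a$ has its own head with class accuracies at least $\alpha_{a,\cdot}$. The definitions of $V_\kappa$ and $\zeta$ apply to the unnormalized vector $g_{a,\cdot}$, and both are homogeneous of degree one in it.

**Theorem 9.** *In this setting, the bounds of Theorem 1 hold for every non-empty closed convex set of group priors, with $V_\kappa(g,\alpha)$ replaced by $\sum_aV_\kappa(g_{a,\cdot},\alpha_{a,\cdot})$ and $\zeta(g)$ replaced by $\sum_a\zeta(g_{a,\cdot})$.*

*Proof.* For the lower bound, fit one head per attribute as in Appendix A.3. Apply Lemma 6 to each attribute and take a union bound. There are at most $N$ attributes, so this only changes $C$. Run the procedure of Section 4.2 over the groups, choosing one window per attribute in Step 2. After normalizing $g_{a,\cdot}$, the error in Lemma 7 for attribute $a$ is multiplied by $\sum_ig_{a,i}$. These factors sum to one, and the rest of the proof is unchanged.

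For the upper bound, fix $g$. Draw the random problem of Appendix A.3 independently for each attribute, using the normalized vector $g_{a,\cdot}$. For a fixed attribute, the data from the other attributes act as independent randomness of the learner. The bound behind (9) therefore holds in expectation for each attribute. Multiplying it by $\sum_ig_{a,i}$ and summing over $a$ gives the result. ∎
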